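# Dimension-free regression spaces for dimension reduction in nonlinear feature spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonlinear dimension reduction replaces $u:\mathbb R^d\to\mathbb R$ by a composition $f\circ g$ with $g:\mathbb R^d\to\mathbb R^m$. This helps only if fitting $f$ is as easy as an $m$-dimensional problem, yet the best $f$ can be singular even when $u$ is smooth. We consider standard Gaussian inputs and polynomial features of bounded degree, or more generally semialgebraic functions, of bounded complexity, of boundedly many such polynomials. For every such $g$ we obtain an $n$-dimensional space that approximates the best measurable $f$ within $Cn^{-s/m}$, for all $u$ whose derivatives up to order $s$ are bounded by one in $L^p$, $p>2$. The constant is not explicit, but it depends neither on $d$ nor on the coefficients of $g$. The function $u$ need not be close to a function of $g$.

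For polynomial maps of full rank we prove three more results. The rate is sharp for every $g$. A generalized eigenvalue problem, of polynomial cost for fixed parameters, attains it up to a factor $n^\epsilon$ on Gaussian Sobolev classes. Finally, for bounded noisy data, an estimator based on exhaustive search competes with the best feature map and the best measurable $f$.

## 1. Introduction

Let $X$ be a random vector in $\mathbb R^d$ and let $u(X)$ be square integrable. The quality of a feature map $g:\mathbb R^d\to\mathbb R^m$ is measured by
$$\mathcal E(g):=\min_f\ \mathbb E\big[(u(X)-f(g(X)))^2\big],$$
where $f$ ranges over all measurable functions. The minimum is attained by $f^\star(z)=\mathbb E[u(X)\mid g(X)=z]$.

Gradient-based methods first select $g$ and then fit $f$. The active subspace method [3] does this for linear $g$. Nonlinear features were treated in [4, 5] through Poincaré inequalities on level sets, and Nouy and Pasco [1, 2] replaced the resulting loss by quadratic surrogates. This theory concerns the first stage. Nouy and Pasco observe that the final error can stay large even when $g$ is recovered exactly, and they leave the choice of the regression class open [1, Section 6].

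There are three reasons to doubt that the second stage is an $m$-dimensional problem.

1. The function $f^\star$ does not inherit the smoothness of $u$. For $u=x_1$ and $g=x_1^3$, it is $z^{1/3}$.
2. The features can be nearly dependent. For $u=x_2$ and $g=(x_1,x_1^2+\varepsilon x_2)$, we get $f^\star(z)=(z_2-z_1^2)/\varepsilon$.
3. A polynomial of degree $\ell$ can have $(\ell-1)^d$ critical values, and each can be a singularity of $f^\star$. The dimension $d$ could thus reappear in the regression step.

Statistical results for compositional models, such as [6, 7], assume a regular outer function. Dimension-free results on polynomial images of measures [8, 9] give fractional smoothness. The strongest one we know, by Kosov and Zhukova [9], gives the density of $g(X)$ smoothness $1/(m(\ell-1)+1)$ for log-concave $X$, with a constant that depends on the nondegeneracy of $g$. The Yomdin–Gromov lemma [10, 11] is the natural tool against the first two obstacles in a fixed dimension. Its constants grow at least exponentially with $d$, so it leaves the third one untouched.

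**Contributions.** We remove all three obstacles for Gaussian inputs. Our main result gives, for each $g$, a space $\mathcal F_n$ of dimension at most $n$ such that for all $u$,
$$\min_{f\in\mathcal F_n}\mathbb E\big[(u(X)-f(g(X)))^2\big]\le \mathcal E(g)+C\,n^{-2s/m}\,\|u\|_{s,p}^2 . \tag{1}$$
Here $\|u\|_{s,p}$ measures $s$ derivatives in $L^p$, $p>2$. **The constant is independent of $d$** and uniform over all feature maps of a given complexity. There is no logarithmic loss, and $\mathcal E(g)$ is arbitrary.

For polynomial maps of full rank, we also prove a matching lower bound, compute a nearly optimal space without evaluating $u$, and treat the case where $g$ is learnt from data.

The proof combines Kane's structure theory for Gaussian polynomials [12] with the Yomdin–Gromov lemma, which we apply in an auxiliary space of bounded dimension. Kane's theory gives only an approximate factorization of $g$. We use a different factorization at each scale of degeneracy, and make it exact outside a rare event. This is what produces the sharp rate.

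Section 2 states the main result and Section 3 collects the tools. Section 4 treats features that factor through a nonsingular map, and Section 5 the general case. Section 6 concerns computation and learning.

## 2. Widths for the regression step

### 2.1. Setting

Unless stated otherwise, $X$ has the standard Gaussian law $\gamma$ on $\mathbb R^d$, and $\|\cdot\|_p$ is the norm of $L^p(\gamma)$. For a map $\varphi$ between Euclidean spaces, the columns of $\nabla\varphi$ are the gradients of its components. We write $\sigma_j$ for the $j$-th largest singular value, and set
$$|\varphi|_j(x):=\max_{0\le i\le j}\|D^i\varphi(x)\|_{\rm op},\qquad \|u\|_{s,p}:=\big\||u|_s\big\|_p\quad (u\in C^s).$$
With operator norms, the product and chain rules hold with constants independent of $d$. We fix an integer $s\ge1$ and $p\in(2,\infty]$, and put $\alpha:=1-2/p$. For $s=1$, the condition $p>2$ corresponds to the moment assumption on $\nabla u$ in [1].

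A semialgebraic set has *complexity* at most $B$ if it is a Boolean combination of at most $B$ sign conditions on polynomials of degree at most $B$. The coefficients are unrestricted. The complexity of a map is that of its graph.

**Assumption 1.** We have $g=\Gamma\circ\Phi$, where $\Phi:\mathbb R^d\to\mathbb R^k$ is polynomial of degree at most $\ell$, and $\Gamma:\mathbb R^k\to\mathbb R^m$ is semialgebraic of complexity at most $B$.

This covers polynomial and rational features, and ReLU networks of bounded size applied to $k$ polynomials. We denote by $\mathcal G_m$ the set of polynomial maps $\mathbb R^d\to\mathbb R^m$ of degree at most $\ell$ with $\operatorname{rank}\nabla g(X)=m$ almost surely. For these maps we take $\Phi=g$.

Unless stated otherwise, the constants $c,C>0$ depend only on $k,\ell,B,m,s,p$.

Let $\Pi_g$ be the conditional expectation given $g(X)$. Then
$$\|u-f\circ g\|_2^2=\mathcal E(g)+\|\Pi_gu-f\circ g\|_2^2. \tag{2}$$
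The Kolmogorov width of a set $\mathcal K\subset L^2(\gamma)$ is $d_n(\mathcal K):=\inf_{\dim V\le n}\sup_{w\in\mathcal K}\operatorname{dist}(w,V)$. We study
$$\mathcal K_g:=\{\Pi_gu:\ \|u\|_{s,p}\le1\}.$$
Replacing $V$ by $\Pi_gV$, we may always take $V$ to consist of functions of $g$.

### 2.2. Main result

**Theorem 1.** Under Assumption 1, for all $d\ge1$ and $n\ge 0$,
$$d_n(\mathcal K_g)\le C(n+1)^{-s/m}.$$
In particular (1) holds. For every $g\in\mathcal G_m$, we also have $d_n(\mathcal K_g)\ge c(n+1)^{-s/m}$.

*Proof.* See Section 5. ∎

Thus every $g\in\mathcal G_m$ poses, up to constants, a problem of the same size as $g(x)=(x_1,\dots,x_m)$. The condition $p>2$ is necessary. For this linear map and $p=2$, Hermite expansions show that the widths are of order $n^{-s/(2m)}$.

**Corollary 2.** Under Assumption 1, there is a randomized method using $N$ evaluations of $u$ whose output satisfies
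$$\mathbb E\|u-\hat f\circ g\|_2^2\le C\big(\mathcal E(g)+N^{-2s/m}\|u\|_{s,p}^2\big).$$

*Proof.* By [18], for any $n$-dimensional $V\subset L^2$, weighted least squares with $O(n)$ suitably drawn points has expected squared error $O(\operatorname{dist}(u,V)^2)$, with universal constants. Apply this to the space in (1). ∎

The semialgebraic outer map also gives access to some non-Gaussian inputs.

**Corollary 3.** Let $d\ge3s$, let $X$ be uniform on the centered ball of radius $\sqrt{d+2}$, and let $g$ be polynomial of degree at most $\ell$. Then (1) holds with $\sup|u|_s$ in place of $\|u\|_{s,p}$, and with $C=C(m,\ell,s)$.

*Proof.* Write $X=\Xi(Z)$, with $Z$ standard Gaussian in $\mathbb R^{d+2}$ and $\Xi(z)=\sqrt{d+2}\,(z_1,\dots,z_d)/|z|$. The map $g\circ\Xi$ is a semialgebraic function, of bounded complexity, of $|z|^2$ and the homogeneous parts of $g$.

For $1\le j\le s$ we have $\|D^j\Xi\|_{\rm op}\le C\sqrt{d+2}\,|z|^{-j}$ and $\mathbb E|Z|^{-3j}\le C(d+2)^{-3j/2}$. Hence $\|u\circ\Xi\|_{s,3}\le C\sup|u|_s$. The same bound holds after cutting off smoothly in a shrinking ball around the origin. Apply Theorem 1 with $p=3$ and pass to the limit in $L^2$. ∎

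## 3. Gaussian polynomials and semialgebraic maps

For a nonzero polynomial $F$ of bounded degree we use hypercontractivity, $\|F\|_t\le C_t\|F\|_2$ for $t<\infty$, and the Carbery–Wright inequality [15],
$$\mathbb P(|F(X)|\le\varepsilon\|F\|_2)\le C\varepsilon^{c}.$$
We also use quantifier elimination and cell decomposition, which preserve bounded complexity in bounded dimension [17].

Let $L=\sum_i\partial_i^2-x\cdot\nabla$. Let $F^{[a]}$ be the component of $F$ in the space $\mathcal H_a$ spanned by Hermite polynomials of degree $a$, so that $LF^{[a]}=-aF^{[a]}$. For a polynomial map $F=(F_i)$, define
$$\Theta_F:=1+\sum_{i}\sum_{a,j\ge0}\|D^jF_i^{[a]}\|_{\rm HS}^2 .$$
Then
$$|F|_j+|LF|_j\le C\Theta_F^{1/2},\qquad|\Theta_F|_j\le C\Theta_F,\qquad\|\Theta_F\|_t\le C(1+\|F\|_2^2), \tag{3}$$
with constants depending on $j$, $t<\infty$, the degree and the number of components. We will also need
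$$L(\varphi\circ F)=\sum_i\partial_i\varphi(F)\,LF_i+\sum_{i,j}\partial_{ij}\varphi(F)\,\nabla F_i\cdot\nabla F_j. \tag{4}$$

Our first tool removes near dependence between features. Covariances of monomials were used to measure such dependence in [9]. Here we orthonormalize the monomials to eliminate it.

**Proposition 4 (Normalization).** Let $g$ satisfy Assumption 1, and let $m'\ge1$ be the maximal rank of $\nabla\Phi$. There are $D=D(k,\ell)$, $b\le C$, and elements $G_1,\dots,G_{m'},P_1,\dots,P_b$ of unit $L^2$ norm in
$$V_\Phi:=\{Q\circ\Phi:\ \deg Q\le D\}$$
with the following properties.

1. $\mathbb E\det(\nabla G^T\nabla G)\ge c$.
2. For each $\sigma\in\{\pm1\}^b$ we have $g=\Gamma_\sigma\circ G$ on $O_\sigma:=\{\operatorname{sign}P=\sigma\}$, where $\Gamma_\sigma:\mathbb R^{m'}\to\mathbb R^m$ is semialgebraic of complexity at most $C$.

*Proof.* See Appendix A.1. ∎

The second tool is a version of the nonsingular decompositions of [12, 13, 14]. We derive it from Kane's inverse theorem, following his iteration, because we need this precise form.

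**Proposition 5 (Decomposition).** For all integers $k_0,\ell_0,C_0,T\ge1$, there are $r_0$ and $M_0$ with the following property. Let $M\ge M_0$, and let $F:\mathbb R^d\to\mathbb R^{k_0}$ be polynomial of degree at most $\ell_0$ with $\|F\|_2\le C_0$. Then there are $r\le r_0$ and polynomial maps $q:\mathbb R^d\to\mathbb R^r$ and $h:\mathbb R^r\to\mathbb R^{k_0}$, of degree at most $\ell_0$, such that $\|q_i\|_2=1$, the coefficients of $h$ are bounded by $M$, and
$$\|F-h\circ q\|_2\le M^{-T},\qquad\mathbb P\big(\sigma_r(\nabla q(X))<1/M\big)\le M^{-T}.$$

*Proof.* See Appendix A.2. ∎

The third tool is a consequence of the Yomdin–Gromov lemma.

**Proposition 6 (Parametrization).** Let $Y\subset[-1,1]^r$, $h:Y\to\mathbb R^m$ and $t:Y\to[0,4]$ be semialgebraic of complexity at most $B'$. Let $S\ge1$ and $m_0=\min(m,r)$. There are at most $C=C(r,m,B',S)$ injective $C^S$ maps
$$\xi:(0,1)^{m_0}\times(0,1)^{r-m_0}\to Y$$
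whose images are disjoint and cover $Y$ up to a null set. For each of them, $h(\xi(a,a'))$ does not depend on $a'$, $\det D\xi$ does not change sign, and $|\xi|_S+|t\circ\xi|_S\le C$.

*Proof.* See Appendix A.3. ∎

## 4. The case of a nonsingular inner map

Let $U\subset\mathbb R^d$ be open and $M\ge2$. We call $q\in C^\infty(U,\mathbb R^r)$ *$M$-nonsingular* if, on $U$,
$$\sigma_r(\nabla q)\ge1/M,\qquad|q|_{s+1}+|Lq|_s\le M.$$
For $w\in L^1(\gamma)$, let $[w]$ be the Lebesgue density of the image of $w1_U\gamma$ under $q$. It exists because $q$ is a submersion.

In this section, $C$ may depend on $r$, while $A$ denotes exponents that **depend only on $s$**. This distinction is essential in Section 5. We start with the usual integration by parts of Malliavin calculus [16].

**Lemma 7.** Let $q$ be $M$-nonsingular and $j\le s$. If $w\in C^j(\mathbb R^d)$ has support in $U$ and $|w|_j\in L^1(\gamma)$, then $[w]\in W^{j,1}(\mathbb R^r)$ and, almost everywhere,
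$$\big|[w]\big|_j\le CM^A\big[|w|_j\big].$$

*Proof.* Let $\Sigma=\nabla q^T\nabla q$ and let $V_i$ be the columns of $\nabla q\,\Sigma^{-1}$. Their Gaussian divergences are
$$\delta_i:=\operatorname{div}V_i-x\cdot V_i=\sum_l\Big((\Sigma^{-1})_{li}\,Lq_l+\nabla(\Sigma^{-1})_{li}\cdot\nabla q_l\Big).$$
Hence $|V_i|_s+|\delta_i|_{s-1}\le CM^A$. For a test function $\varphi$, the field $w\varphi(q)V_i$ and its Gaussian divergence are integrable, so the latter has mean zero. Since $V_i\cdot\nabla(\varphi\circ q)=\partial_i\varphi(q)$, this says that $\partial_i[w]=[V_i\cdot\nabla w+\delta_iw]$. Iterate this identity. ∎

**Proposition 8.** Let $p<\infty$ and let $q$ be $M$-nonsingular on $U$. Let $\chi\in C^\infty(\mathbb R^d,[0,1])$ have support in $U$, with $|\nabla\chi|\le M$. Let $Y\subset\mathbb R^r$, $h:Y\to\mathbb R^m$ and $t:Y\to[0,4]$ be semialgebraic of complexity at most $B'$. Assume that
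$$g=h\circ q\quad\text{on}\quad\Omega:=\{\chi>0,\ q\in Y\}.$$
Let $\phi\in C^\infty(\mathbb R,[0,1])$ and $\vartheta:=1_Y\,\phi\circ t$. Then for all $n\ge0$,
$$d_n\big(\{\Pi_g(v\,\vartheta(q)):\ \|v\|_{s,p}\le1,\ \operatorname{supp}v\subset\{\chi=1\}\}\big)\le CM^A\,\gamma(\Omega)^{\alpha/4}(n+1)^{-s/m},$$
where $C$ depends only on $r,B',m,s,p,\phi$.

*Proof.* Replacing $q$ by $q/M$ and $M$ by $M^2$, we may assume that $|q|\le1$ and $Y\subset[-1,1]^r$. Fix an integer $\kappa\ge\max(r,4s/\alpha)$ and put
$$\pi:=\gamma(\Omega),\qquad\rho:=[\chi^{2\kappa}],\qquad\rho_v:=[v].$$

*Step 1: regularity of the densities.* Since $|v|_s=|v|_s\chi^{2\kappa}$, Hölder's inequality gives $[|v|_s]^p\le[|v|_s^p]\,\rho^{p-1}$. By Lemma 7 there is $\Lambda=CM^A\ge1$ such that
$$\int|\rho_v|^p\rho^{1-p}\le1,\qquad\int|\rho_v|_s^p\,\rho^{1-p}\le\Lambda^p,\qquad\int|\rho_v|_s\le\Lambda. \tag{5}$$
In the same way,
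$$|\nabla\rho|\le\Lambda[\chi^{2\kappa-1}]\le\Lambda\,\rho^{1-1/(2\kappa)}[1]^{1/(2\kappa)}.$$
Thus the gradient of $\rho^{1/(2\kappa)}$ has norm at most $\Lambda$ in $L^{2\kappa}(\mathbb R^r)$. (Apply the chain rule to $\rho$ plus a positive constant, and let the constant tend to zero.) By Morrey's inequality, $\rho^{1/(2\kappa)}$ is Hölder continuous with exponent $1-r/(2\kappa)\ge1/2$ and constant $C\Lambda$.

Let $\delta$ be the inverse of a positive integer and put $\varepsilon:=\Lambda^2\delta$. Assume for now that $\varepsilon\le1$. Then $\tilde\rho:=\rho+\varepsilon^\kappa$ satisfies
$$\tilde\rho(y)\le C\tilde\rho(y')\quad\text{whenever }|y-y'|=O(\delta). \tag{6}$$

*Step 2: mollification.* Take a smooth compactly supported kernel with integral one and vanishing moments of orders $1,\dots,s-1$. Let $\rho_{v,\delta}$ be the convolution of $\rho_v$ with this kernel at scale $\delta$. Taylor's formula with integral remainder gives the first bound below, and differentiating the convolution gives the others:
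$$|\rho_v-\rho_{v,\delta}|\le C\delta^s\bar\rho_v\ \text{ a.e.},\qquad\sup_{|y'-y|=O(\delta)}|\rho_{v,\delta}|_s(y')\le C\bar\rho_v(y),\qquad|\rho_{v,\delta}|_s\le C\Lambda\delta^{-r}. \tag{7}$$
Here $\bar\rho_v$ is the convolution of $|\rho_v|_s$ with a probability measure supported in a ball of radius $O(\delta)$.

Jensen's inequality, (5) and (6) give $\int\bar\rho_v^{\,p}\tilde\rho^{1-p}\le C\Lambda^p$. Since $\int_Y\rho\le\pi$, Hölder's inequality yields
$$\int_Y\bar\rho_v^{\,2}/\tilde\rho\le C\Lambda^2(\pi+\varepsilon^\kappa)^\alpha. \tag{8}$$

*Step 3: reduction to one chart.* Apply Proposition 6 with $S=\kappa+r+1$. Fix a chart $\xi$ and let $J=|\det D\xi|$, which is bounded in $C^{S-1}$. Define
$$W(a):=\int\rho(\xi)\,J\,da',\qquad W_v(a):=\int\rho_v(\xi)\,\vartheta(\xi)\,J\,da'.$$
On $\Omega_\xi:=\Omega\cap\{q\in\operatorname{im}\xi\}$, let $a(x)$ be the first block of $\xi^{-1}(q(x))$. On this set, $g$ is a function of $a(x)$. Testing against bounded functions of $g$ gives
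$$\Pi_g\big(v\,\vartheta(q)1_{\Omega_\xi}\big)=\Pi_g\big(\chi^{2\kappa}1_{\Omega_\xi}\,(W_v/W)\circ a\big).$$
The linear map $\varphi\mapsto\Pi_g(\chi^{2\kappa}1_{\Omega_\xi}\,\varphi\circ a)$ is a contraction from $L^2(W\,da)$ to $L^2(\gamma)$. It therefore suffices to approximate $W_v/W$ in $L^2(W\,da)$.

By (5) and Hölder's inequality, $\int|W_v|^pW^{1-p}\le1$. Hence, for every measurable $E$,
$$\int_EW_v^2/W\le\Big(\int_EW\Big)^\alpha\le\pi^\alpha. \tag{9}$$

*Step 4: piecewise polynomials.* Divide $(0,1)^{m_0}$ into cubes of side $\delta$. On each cube, and for fixed $a'$, take two Taylor polynomials in $a$ at the center: $T_1$, of degree $s-1$, for $\rho_{v,\delta}\circ\xi$, and $T_2$, of degree $\kappa+r-1$, for $\vartheta(\xi)J$. By (7), almost everywhere,
$$|\rho_v(\xi)\vartheta(\xi)J-T_1T_2|\le|\rho_v(\xi)-T_1|\,J+|T_1|\,|\vartheta(\xi)J-T_2|\le C\delta^s\bar\rho_v(\xi)J+C\varepsilon^\kappa .$$
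The function $\widehat W_v:=\int T_1T_2\,da'$ lies in a fixed space of piecewise polynomials, of dimension at most $C\delta^{-m}$.

We approximate $W_v/W$ by $1_{\{W\ge\varepsilon^\kappa\}}\widehat W_v/W$. Where $W\ge\varepsilon^\kappa$, we have $\int\tilde\rho(\xi)J\,da'\le CW$, so the Cauchy–Schwarz inequality gives
$$\frac{|W_v-\widehat W_v|^2}{W}\le C\delta^{2s}\int\frac{\bar\rho_v^{\,2}}{\tilde\rho}(\xi)\,J\,da'+C\varepsilon^\kappa .$$
Integrate in $a$ using (8), and apply (9) on $\{W<\varepsilon^\kappa\}$. As $\kappa\alpha\ge4s$, the squared error is at most $C(\varepsilon^{2s}\pi^\alpha+\varepsilon^{4s})$.

If $\varepsilon^{2s}\le\pi^{\alpha/2}$, this is at most $C\varepsilon^{2s}\pi^{\alpha/2}$. Otherwise, and in particular if $\varepsilon>1$, the zero function satisfies the same bound by (9). Sum over the charts and take $\delta$ of order $n^{-1/m}$. For bounded $n$, use (9) directly. ∎

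## 5. The general case

For the upper bound we may assume that $p<\infty$ and that $\Phi$ is not constant.

### 5.1. Scales of degeneracy

Take $G$ and $P$ from Proposition 4. Let $\Theta$ be a constant multiple of $\Theta_{(G,P)}$ with $\Theta\ge1+\sigma_1(\nabla G)^2+|P|^2$, and set
$$\Delta:=\det(\nabla G^T\nabla G)\prod_iP_i^2,\qquad\beta:=\Delta/\Theta^{m'+b+1}.$$
By (3), $|\beta|_j\le C_j$ for every $j$. Moreover,
$$0\le\beta\le\min\big\{1/\Theta,\ \sigma_{m'}(\nabla G)^2,\ P_1^2,\dots,P_b^2\big\},\qquad\mathbb P(\beta\le\eta)\le C\eta^{c_0} \tag{10}$$
for some constant $c_0>0$. The last bound follows from Carbery–Wright for each factor of $\Delta$ and Markov's inequality for $\Theta$.

Fix smooth functions $\phi,\psi:\mathbb R\to[0,1]$ as follows. The function $\phi$ is supported in $[1/2,2]$, with $\sum_{j\ge0}\phi(2^jt)=1$ on $(0,1]$. The function $\psi$ vanishes on $(-\infty,1/7]$ and equals $1$ on $[1/5,\infty)$. For $\eta=2^{-j}$ and a sign vector $\sigma$, define
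$$\theta:=1_{O_\sigma}\phi(\beta/\eta),\qquad\theta^+:=1_{O_\sigma}\psi(\beta/\eta).$$
By (10), both are smooth, and $|\theta|_s+|\theta^+|_s\le C\eta^{-s}$. Also, $G$ is $C/\eta$-nonsingular on $U_0:=O_\sigma\cap\{\beta>\eta/8\}$.

**Proposition 9.** With $c_1=c_0\alpha/8$, for all $\eta=2^{-j}$, all $\sigma$ and all $n\ge0$,
$$d_n\big(\{\Pi_g(u\theta):\|u\|_{s,p}\le1\}\big)\le C\eta^{c_1}(n+1)^{-s/m}.$$

*Proof.* When $\eta$ is bounded below, apply Proposition 8 with $q=G$ on $U_0$, $h=\Gamma_\sigma$, $\chi=\theta^+$, $\vartheta=1$ and $v$ proportional to $u\theta$. So we may assume that $\eta$ is small.

We will choose a small $\epsilon\in(0,1/3]$ and a large integer $T$ at the end. Put $M:=\eta^{-\epsilon}$. Below, the exponents $A$ depend only on $k,\ell,B,m,s$. The constants $C$ may also depend on $\epsilon$ and $T$, and we take $\eta$ small enough to absorb them into negative powers of $\eta$.

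*Step 1: an approximate factorization.* Apply Proposition 5 to $F=(G,P,\Delta,\Theta)$, with accuracy exponent $\lceil T/\epsilon\rceil$. We obtain
$$F=h\circ q+\eta^Te,\qquad h=(h_G,h_P,h_\Delta,h_\Theta),$$
where $e$ is polynomial of bounded degree and $\|e\|_2\le1$. Define
$$Z:=\Theta_{(q,e)}+\operatorname{tr}(\nabla q^T\nabla q)^{-1}\in[1,\infty].$$
Proposition 5 and the moment bounds in (3) give $\mathbb P(Z>M^3)\le2\eta^T$. Where $Z$ is finite, $|Z|_s\le CZ^A$.

Let $\zeta$ be a smooth cutoff, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty]$. Put
$$\chi_i:=\zeta\big(Z/(2^iM^3)\big)\quad(i=0,1,2),\qquad U:=\{Z<9M^3\}.$$
Then $|\chi_i|_s\le CM^A$, and $q$ is $CM^A$-nonsingular on $U$. On $U$, the derivatives of $q,e,Lq,Le$ are all bounded by $CM^{3/2}$.

*Step 2: an exact factorization.* Let $x_0\in U$ with $\beta(x_0)>\eta/8$. From $\nabla G=\nabla q\,\nabla h_G(q)+\eta^T\nabla e_G$ and (10), we get $\sigma_{m'}(\nabla h_G(q(x_0)))\ge\eta^2$. Set
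$$E(y):=\nabla h_G(y)\big(\nabla h_G(y)^T\nabla h_G(y)\big)^{-1},$$
and consider the following equation in $\lambda\in\mathbb C^{m'}$:
$$h_G(y+E(y)\lambda)=h_G(y)+w. \tag{11}$$
It has the form $\lambda=w-R_y(\lambda)$, where the polynomial $R_y$ has no terms of degree less than two.

There is an exponent $A_1\ge1$, of the same kind as $A$, with the following property. On the complex ball $|y-q(x_0)|\le\eta^{A_1}$, the matrix $E(y)$ and the coefficients of $R_y$ are holomorphic and bounded by $\eta^{-A_1}$. For $|w|\le\eta^{2A_1}$, the contraction principle therefore gives a unique solution of (11) in the ball $|\lambda|\le2\eta^{2A_1}$. It is holomorphic in $(y,w)$ and satisfies $|\lambda|\le2|w|$. By uniqueness, the solutions attached to different points $x_0$ agree.

Define on $U$
$$q':=q+\psi(\beta/\eta)\,E(q)\,\lambda(q,\eta^Te_G).$$
Since $\Delta$ and $\Theta$ are polynomials in $(q,e)$, the correction $q'-q$ is a function of $(q,e)$. By Cauchy's estimates, the partial derivatives of this function up to order $s+2$ are bounded by $\eta^{T-A}$. The chain rule and (4) give, on $U$,
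$$|q'-q|_{s+1}+|L(q'-q)|_s+|F-h\circ q'|_s\le\eta^{T-A}. \tag{12}$$
For $T$ large, $q'$ is therefore $CM^A$-nonsingular on $U$. By (11),
$$G=h_G\circ q'\quad\text{on }U\cap\{\beta\ge\eta/5\}. \tag{13}$$

*Step 3: moving the cutoff to $\mathbb R^r$.* Define
$$t:=\frac{h_\Delta}{\eta\,h_\Theta^{m'+b+1}},\qquad Y:=\big\{h_\Theta\ge\tfrac12,\ \operatorname{sign}h_P=\sigma,\ \tfrac14\le t\le4\big\},\qquad\vartheta:=1_Y\,\phi\circ t .$$
By (12), on $U$ we have $h_\Theta(q')\ge1/2$ and $|t(q')-\beta/\eta|_s\le\eta^{T-A}$. Where moreover $\beta\ge\eta/5$, (10) and (12) show that $P$ and $h_P(q')$ have the same signs. This has three consequences on $U$.

- If $q'\in Y$, then $\eta/5\le\beta\le5\eta$ and $\operatorname{sign}P=\sigma$. Hence $g=\Gamma_\sigma\circ h_G\circ q'$ there, by (13).
- If $\theta\ne0$, then $q'\in Y$.
- The function $\vartheta(q')=1_{O_\sigma}\phi(t(q'))$ is smooth, and $|\theta-\vartheta(q')|_s\le1$.

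*Step 4: conclusion.* We split
$$u\theta=(u\chi_1)\,\vartheta(q')+\big(u\chi_1(\theta-\vartheta(q'))\big)1_Y(q')+u\theta(1-\chi_1).$$
For the first two terms, apply Proposition 8 with the map $q'$, the cutoff $\chi_2$, and the weights $\vartheta$ and $1_Y$ respectively. The functions playing the role of $v$ have norm at most $CM^A$, and $\gamma(\Omega)\le\mathbb P(\beta\le5\eta)$. The widths are thus at most
$$C\eta^{-A\epsilon+c_0\alpha/4}(n+1)^{-s/m}.$$

For the third term, apply Proposition 8 with the map $G$ on $U_0$, the cutoff $\theta^+(1-\chi_0)$ and the weight $1$. Now $\gamma(\Omega)\le\mathbb P(Z>M^3)\le2\eta^T$, so the widths are at most
$$C\eta^{-A+T\alpha/4}(n+1)^{-s/m}.$$

The exponents $A$ do not depend on $\epsilon$, $T$ or $r$. We can therefore choose $\epsilon$ with $A\epsilon\le c_1$, and $T$ large enough for Steps 2 and 3 and for $T\alpha/4-A\ge c_1$. Allocate $\lfloor n/3\rfloor$ dimensions to each term. ∎

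### 5.2. Proof of Theorem 1

*Upper bound.* Since $0<\beta\le1$ almost surely, $u=\sum_{\sigma,j}u\theta$ in $L^2$. Allocate $n_j=\lfloor cn\,2^{-jc_1m/(2s)}\rfloor$ dimensions to each term of scale $j$, with $c$ small enough that the total is at most $n$. By Proposition 9,
$$d_n(\mathcal K_g)\le C\sum_j2^{-jc_1}(n_j+1)^{-s/m}\le C(n+1)^{-s/m}\sum_j2^{-jc_1/2}.$$

*Lower bound.* Let $g\in\mathcal G_m$, so that $m'=m$. By (10), there is a constant $\eta_0$ such that $\theta_0:=\psi(\beta/\eta_0)$ has mean at least $1/2$. Let $\rho_0$ be the density of the image of $\theta_0\gamma$ under $G$.

Lemma 7, with $m+1$ in place of $s$, bounds $\rho_0$ in $W^{m+1,1}$, so $\rho_0$ is $C$-Lipschitz. It is supported in a ball of radius $C$ and has mass at least $1/2$. Hence $\rho_0\ge c$ on a cube $I$ of side $c$.

Map $w\in L^2(\gamma)$ to the density of the image of $w\gamma$ under $G$, restricted to $I$ and divided by $\rho_0$. This linear map into $L^1(I)$ has norm at most $C$. For $\varphi\in C_c^\infty(I)$ and $u=\theta_0\,\varphi(G)$, it sends $\Pi_gu$ to $\varphi$. Also $\|u\|_{s,\infty}\le C\sup|\varphi|_s$.

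Thus $d_n(\mathcal K_g)$ is at least $c$ times the width in $L^1(I)$ of $\{\varphi\in C_c^\infty(I):|\varphi|_s\le1\}$. This width is at least $c(n+1)^{-s/m}$, by the classical argument with $2n$ disjoint bumps and the identity $d_n([-1,1]^{2n},\ell_1^{2n})=n$ [19]. ∎

## 6. Computing the space and learning the features

In this section $g\in\mathcal G_m$. Let $\Psi=(\Psi_1,\dots,\Psi_\nu)$ be an orthonormal basis of the space $V_g$ of Proposition 4. Its size $\nu=\binom{D+m}{m}$ is independent of $d$.

Let $1/\delta\ge2$ be an integer, and divide $[-1/\delta,1/\delta)^\nu$ into cubes of side $\delta$. Their preimages under $\Psi$, together with the remaining set, are called *cells*. There are at most $C\delta^{-2\nu}$ cells, and the cell of $x$ depends only on $g(x)$.

**Lemma 10.** For every $u\in C^1$, there is a function constant on each cell whose $L^2$ distance to $\Pi_gu$ is at most $C\delta^c\|u\|_{1,p}$.

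*Proof.* See Appendix B.1. ∎

### 6.1. A generalized eigenvalue problem

The space in Lemma 10 is much too large. We compress it by discretizing a Markov operator on the cells, as in Ulam's method.

Let $I_1,I_2,\dots$ be the cells of probability at least $\delta^{2\nu+1}$, and let $\mathcal S$ be the span of their indicators. Put
$$X'=e^{-\tau}X+\sqrt{1-e^{-2\tau}}\,\tilde X,$$
where $X$, $\tilde X\sim\gamma$ and $\tau\sim\mathrm{Gamma}(s,1)$ are independent. Define
$$H_{ij}:=\mathbb P(X\in I_i,\ X'\in I_j),\qquad R:=\operatorname{diag}\big(\mathbb P(X\in I_i)\big).$$
Let $\lambda_1\ge\lambda_2\ge\cdots$ be the generalized eigenvalues of $(H,R)$, padded with zeros. Let $\mathcal S_n\subset\mathcal S$ be spanned by the first $n$ eigenvectors. This construction does not involve $u$.

We use the Gaussian Sobolev norm $\|u\|_{\mathbb H^s}:=\|(I-L)^{s/2}u\|_2$. For $s=1$ it is at most $\sqrt2\|u\|_{1,p}$. For $s\ge2$ it involves Hilbert–Schmidt norms of the derivatives.

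**Theorem 11.** Let $g\in\mathcal G_m$, $n\ge2$ and $\delta=n^{-A}$, where $A=A(m,\ell,s,p)$ is a sufficiently large integer. For every $u$ for which the norms below are finite,
$$\operatorname{dist}(u,\mathcal S_n)^2\le\mathcal E(g)+\lambda_{n+1}\|u\|_{\mathbb H^s}^2+Cn^{-2s/m}\|u\|_{1,p}^2 .$$
For every $\epsilon>0$ we have $\lambda_{n+1}\le C_\epsilon\,n^{-2s/m+\epsilon}$, with $C_\epsilon$ independent of $d$ and $g$.

For fixed $m,\ell,s,p$, a randomized algorithm using polynomially many exact arithmetic operations in $d$ and $n$ achieves the same bound, with $\lambda_{n+1}+Cn^{-2s/m}$ in place of $\lambda_{n+1}$, with probability at least $1-1/n$.

*Proof.* See Appendix B.2. ∎

As for active subspaces, the spectrum gives a computable term in the error bound.

### 6.2. Unknown feature maps

**Theorem 12.** Let $\mathcal G\subset\mathcal G_m$ be a nonempty set of maps whose components lie in a given linear space of polynomials of dimension $K$. Let $(X_i,Y_i)_{i\le N}$, $N\ge2$, be independent copies of $(X,Y)$, with $X\sim\gamma$, $|Y|\le1$, $\mathbb E[Y\mid X]=u(X)$ and $\|u\|_{s,p}\le1$. There is an estimator with $\hat g\in\mathcal G$ such that
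$$\mathbb E\|u-\hat f\circ\hat g\|_2^2\le2\inf_{g\in\mathcal G}\mathcal E(g)+C\Big(N^{-\frac{2s}{2s+m}}+\frac{K\log N}{N}\Big).$$

*Proof.* See Appendix B.3. ∎

The benchmark allows every measurable $f$. The nonparametric term is the classical minimax rate in dimension $m$, and $d$ enters only through $K$. The estimator searches an exponentially large net, so this is only a statistical guarantee.

## 7. Conclusion and perspectives

For Gaussian inputs and features of bounded algebraic complexity, the regression step is at most as large as an $m$-dimensional problem with the smoothness of $u$, uniformly in $d$. Any bound on $\mathcal E(g)$ from the first stage therefore extends to the whole procedure through Corollary 2.

Three questions remain. The first concerns the constants, which come from an iteration of Ackermann type and are not of practical size. The second is the extension to all log-concave inputs. In particular, polynomial features of a uniform vector on the cube are not covered. The third is the numerical behavior of the eigenvalue problem of Section 6.1 with moderate $D$ and $\delta$, which we have not tested.

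## Appendix A. Proofs for Section 3

### A.1. Proof of Proposition 4

Let $\Phi'$ consist of $m'$ components of $\Phi$ whose gradients are independent at some point. The image of $\Phi'$ has nonempty interior, so $Q\mapsto Q\circ\Phi'$ is injective. Choose $D_0\ge1$ with
$$\nu_0:=\binom{D_0+m'}{m'}>2(\ell D_0+1)^{m'-1}.$$
Let $\psi_1,\dots,\psi_{\nu_0}$ be an orthonormal basis of $\{Q\circ\Phi':\deg Q\le D_0\}$.

*Property 1.* We restrict to a random sphere, as in [12, Lemma 7]. Let $\mathbf Z$ be a standard Gaussian $d\times\nu_0$ matrix, and put $\tilde\psi_i(t)=\psi_i(\mathbf Zt)$ for $t\in\mathbb S^{\nu_0-1}$. With the uniform probability on the sphere and the canonical basis $(\mathbf e_j)$, orthonormality gives
$$\mathbb E\sum_i\|\tilde\psi_i\|_{L^2(\mathbb S^{\nu_0-1})}^2=\nu_0,\qquad\mathbb E\det\big(\tilde\psi_i(\mathbf e_j)\big)^2=\nu_0!.$$
By the Markov and Carbery–Wright inequalities, with probability at least $1/2$ the sum is at most $4\nu_0$ and the determinant is at least $c$ in absolute value. These conditions define a fixed compact set $\mathcal C$ of linearly independent tuples of polynomials of degree at most $\ell D_0$ on the sphere.

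Every tuple in $\mathcal C$ has differential of rank at least $m'$ somewhere. Suppose instead that its maximal rank $\varrho<m'$ is attained at $t_0$. Choose a great sphere of dimension $m'-1$ through $t_0$ along which the rank at $t_0$ is still $\varrho$. By the constant rank theorem, a linear combination vanishing on this great sphere vanishes near $t_0$, hence everywhere. But polynomials of degree at most $\ell D_0$ on $\mathbb S^{m'-1}$ span a space of dimension at most $2(\ell D_0+1)^{m'-1}<\nu_0$. This is a contradiction.

By compactness, with $\nabla_{\mathbb S}$ the tangential gradient,
$$\int_{\mathbb S^{\nu_0-1}}\sum_{|I|=m'}\det\big(\nabla_{\mathbb S}\tilde\psi_I^T\nabla_{\mathbb S}\tilde\psi_I\big)\ge c\quad\text{on }\mathcal C.$$
For fixed $t$, the images under $\mathbf Z$ of an orthonormal tangent frame are independent standard Gaussian vectors, independent of $\mathbf Zt$. So the expectation of the left side equals
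$$\frac{(\nu_0-1)!}{(\nu_0-1-m')!}\sum_{|I|=m'}\mathbb E\det(\nabla\psi_I^T\nabla\psi_I).$$
Hence some $G=\psi_I=Q\circ\Phi'$ satisfies property 1. In particular $\det DQ\not\equiv0$.

*Property 2.* By the Jacobian criterion, each remaining component $\Phi_j$ is algebraic over $\Phi'$. By Perron's theorem, it satisfies a nontrivial relation with $\Phi'$ of degree bounded in terms of $k$ and $\ell$. Let $p_0(z')\not\equiv0$ be the product of $\det DQ$ and the leading coefficients in $z_j$ of these relations.

Let $\mathcal Z\subset\mathbb R^k$ be the set where the relations hold and $p_0\ne0$. On $\mathcal Z$, the map $z\mapsto Q(z')$ has fibers of bounded cardinality. Split $\mathcal Z$ according to the lexicographic position of $z$ in its fiber. The map is injective on each piece.

By quantifier elimination, the pieces are described by the signs of boundedly many polynomials $p_i$ of bounded degree, among which we include $p_0$. Let $P$ list the normalizations of those $p_i\circ\Phi$ that are not identically zero. On $O_\sigma$, the map $\Phi$ takes values in a single piece. It is therefore a semialgebraic function of $G$, of bounded complexity. Compose with $\Gamma$ and extend by zero. ∎

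### A.2. Proof of Proposition 5

We use the following result [12, Proposition 11 of the arXiv version].

> **Kane's inverse theorem.** Let $f$ be a polynomial of degree $j$ with $\|f\|_2\le1$, and let $\varepsilon,c,N>0$ satisfy $\mathbb P(|\nabla f(X)|<\varepsilon)>\varepsilon^N$. There are at most $C=C(j,c,N)$ pairs of polynomials $a_i,b_i$, of degrees less than $j$ and adding up to $j$, such that
> $$\|a_i\|_2\|b_i\|_2\le C\varepsilon^{-c}\|f^{[j]}\|_2,\qquad\Big\|\Big(f-\sum_ia_ib_i\Big)^{[j]}\Big\|_2\le C\varepsilon^{1-c}.$$

Put $\tau=M^{-1/(3\ell_0+3)}$ and $T'=(3\ell_0+3)T+3$.

*The state.* For each $1\le j\le\ell_0$ we keep a list of $r_j$ elements of $\mathcal H_j$, viewed as a linear map $\mathsf A_j:\mathbb R^{r_j}\to\mathcal H_j$. We also keep a polynomial map $h$ of these elements that approximates $F$. It has weighted degree at most $\ell_0$, where elements of $\mathcal H_j$ have weight $j$. Initially the lists are the Hermite components of $F$, and the representation is exact.

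Initially and after each step, we clean the state. First, we divide each list by a bounded factor at least $1$, if needed, so that $\|\mathsf A_j\|\le1$. Then, while some $\mathsf A_j$ has a singular value below $\tau^{T'}$, we change its variables orthogonally and delete an element of norm below $\tau^{T'}$. By hypercontractivity, a deletion costs at most $C\tau^{T'}$ times the largest coefficient of $h$, in $L^2$.

Let $q=(q^{(1)},\dots,q^{(\ell_0)})$ consist of orthonormal bases of the ranges of the $\mathsf A_j$, and let $r=\sum r_j$. We stop if $\mathbb P(\sigma_r(\nabla q)<1/M)\le M^{-T}$, a condition regarded as satisfied when $r=0$.

*One step.* Suppose that we do not stop. For large $M$, we have $\sigma_1(\nabla q)\le\tau^{-1/2}$ outside an event of probability $M^{-T}/2$. Using a $1/M$-net of the unit sphere, we find a fixed unit vector $a=(a^{(1)},\dots,a^{(\ell_0)})$ such that
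$$|\nabla(a\cdot q)|\le2\tau^{-1/2}/M\quad\text{and}\quad\sigma_1(\nabla q)\le\tau^{-1/2}$$
hold together with probability at least $M^{-T}/(2(3M)^r)$.

Let $j$ be the largest index with $|a^{(j)}|\ge\tau^{3j}$, and let $f=\sum_{i\le j}a^{(i)}\cdot q^{(i)}$. On the event above,
$$|\nabla f|\le C\tau^{3j+5/2}<\varepsilon:=\tau^{3j+2}.$$
This excludes $j=1$, for which $|\nabla f|=|a^{(1)}|\ge\tau^3$.

Apply Kane's theorem with $N=N(r,\ell_0,T)$ and a small $c$. The unit vector $w=f^{[j]}/\|f^{[j]}\|_2$ can then be written as $w=w_0+w_1$, where
$$w_0=\Big(\sum_i a_ib_i\Big)^{[j]}\Big/\|f^{[j]}\|_2,\qquad w_1\in\mathcal H_j,\qquad\|w_1\|_2\le\tau.$$
Expand $a_i$, $b_i$ and the lower-degree part of $\sum a_ib_i$ into Hermite components. This expresses $w_0$ as a polynomial of weighted degree at most $j$ in boundedly many unit elements of $\mathcal H_1,\dots,\mathcal H_{j-1}$, with coefficients at most $C\varepsilon^{-c}$. Append these elements to the lower lists.

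Replace each element $v$ of the $j$-th list by $v'=v-\langle v,w\rangle w_0$, and substitute $v=v'+\langle v,w\rangle w_0$ in $h$. The represented function does not change. The map $v\mapsto v'$ sends $w$ to $w_1$ and fixes $w^\perp$. Since $w$ lies in the range of $\mathsf A_j$, the volume $\det(\mathsf A_j^*\mathsf A_j)^{1/2}$ is multiplied by at most $\tau$.

At step $i$, we choose $c$ so small that the coefficient bound of $h$ grows by a factor at most $C_i\tau^{-2^{-i}}$.

*Termination.* After cleaning, the volume of $\mathsf A_j$ lies in $[\tau^{r_jT'},1]$. Put $s_j=r_jT'-\lfloor\log_\tau\operatorname{vol}\mathsf A_j\rfloor$. A step at degree $j$ leaves the higher lists unchanged, and decreases either $r_j$, or $s_j$ with $r_j$ fixed. So $(r_{\ell_0},s_{\ell_0},\dots,r_1,s_1)$ decreases lexicographically.

After $i$ steps, the entries are bounded in terms of $i,k_0,\ell_0,T$ only. Decreasing sequences obeying these bounds form a finitely branching tree with no infinite branch. By König's lemma, the number of steps is bounded independently of $M$, $d$ and $F$. We take $M_0$ large enough for all these steps.

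The coefficients of $h$ stay below $C/\tau$, and the total deletion error is at most $C\tau^{T'-1}\le M^{-T}$. Finally, express the lists in the orthonormal bases $q^{(j)}$. As $\|\mathsf A_j\|\le1$, the coefficients remain below $C/\tau\le M$. ∎

### A.3. Proof of Proposition 6

Call a map on $(0,1)^r$ *cellular* if its $i$-th component depends only on the first $i$ variables and is strictly monotone in the $i$-th. We use the following form of the Yomdin–Gromov lemma [11], where lower-dimensional cells have been discarded.

> Let $E\subset(0,1)^r$ and $f:E\to[-4,4]^j$ be semialgebraic of complexity at most $B'$. There are at most $C=C(r,j,B',S)$ cellular $C^S$ maps $\varphi:(0,1)^r\to E$, semialgebraic of complexity at most $C$, whose images cover $E$ up to a null set and which satisfy $|\varphi|_S+|f\circ\varphi|_S\le C$.

We first show, by induction on $r$, that the images can be made disjoint. The case $r=0$ is trivial. Given charts $\varphi_1,\varphi_2,\dots$, let $E_i$ be the set of points whose image under $\varphi_i$ lies in no earlier image. Up to a null set, $E_i$ is a disjoint union of boundedly many cells
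$$\{(y',y_r):\ y'\in E',\ f_1(y')<y_r<f_2(y')\}.$$
By induction, parametrize $(f_1,f_2)$ on $E'$ with disjoint charts $\varphi'$. Then compose $\varphi_i$ with
$$(y',y_r)\mapsto\big(\varphi'(y'),\ (1-y_r)f_1(\varphi'(y'))+y_rf_2(\varphi'(y'))\big).$$
The resulting charts are cellular, have disjoint images, and satisfy the required bounds.

Next, split $Y$, up to a null set, into boundedly many open semialgebraic sets with two properties. On each set, $h$ is $C^1$ of constant rank $\varrho\le m_0$. Moreover, $\varrho$ components of $h$, followed by $r-\varrho$ coordinates, form a map $Q$ whose Jacobian has a constant nonzero sign.

Composing each component with an increasing semialgebraic diffeomorphism $\mathbb R\to(0,1)$, we may assume that $Q$ takes values in $(0,1)^r$. Its fibers are discrete, hence of bounded cardinality. Splitting by lexicographic position makes $Q$ injective on each piece.

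On the image of each piece, apply the disjoint version of the lemma to $(Q^{-1},t\circ Q^{-1})$, and put $\xi=Q^{-1}\circ\varphi$. The identity $Q\circ\xi=\varphi$ shows that $\det D\xi$ does not change sign. It also shows that the selected components of $h\circ\xi$ depend only on the first $\varrho$ variables. The differentials of the other components of $h$ lie in the span of the selected ones, so the same holds for all of $h\circ\xi$. ∎

## Appendix B. Proofs for Section 6

### B.1. Proof of Lemma 10

Assume $\|u\|_{1,p}\le1$. Truncating $u$ smoothly at a level $\Lambda\ge1$ costs at most $C\Lambda^{-c}$ in $L^2$ and does not increase $|u|_1$. So assume $|u|\le\Lambda$.

For each $\sigma$, let $\rho_u$ and $\rho$ be the densities of the images of $u\theta^+\gamma$ and $\theta^+\gamma$ under $G$. By Lemma 7, their gradients have $L^1$ norm at most $C\eta^{-A}$. Let $\bar\rho_u$ and $\bar\rho$ be their averages on a grid of side $\sqrt\delta$. Put $f_\sigma=\bar\rho_u/\bar\rho$, with $0/0=0$, so that $|f_\sigma|\le\Lambda$. We have
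$$\rho_u-f_\sigma\rho=(\rho_u-\bar\rho_u)+f_\sigma(\bar\rho-\rho).$$
The $L^1$ Poincaré inequality on cubes and (10) give
$$\big\|\Pi_gu-f_{\operatorname{sign}P}(G)\big\|_1\le C\Lambda\big(\eta^{c_0}+\sqrt\delta\,\eta^{-A}\big).$$
The squared $L^2$ error is at most $2\Lambda$ times this quantity.

Each $G_i$ and $P_i$ is a unit linear combination of the $\Psi_j$. It therefore varies by at most $\sqrt\nu\,\delta$ on the preimage of a cube. So the cells on which $f_{\operatorname{sign}P}(G)$ is not constant are contained in the union of three events:

- $\Psi$ leaves the box, which has probability at most $\nu\delta^2$.
- Some $|P_i|$ is at most $\sqrt\nu\,\delta$, which has probability at most $C\delta^c$.
- $G$ is within $\sqrt\nu\,\delta$ of a grid hyperplane. By averaging, this has probability at most $C\sqrt\delta$ for some translate of the grid.

Set the approximation to zero on these cells. Choosing first $\eta$ and then $1/\Lambda$ as small powers of $\delta$ finishes the proof. ∎

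### B.2. Proof of Theorem 11

*Error bound.* Let $\Pi_{\mathcal S}$ be the orthogonal projection onto $\mathcal S$. The discarded cells have total probability at most $C\delta$. Lemma 10 and Hölder's inequality give
$$\|\Pi_gu-\Pi_{\mathcal S}u\|_2\le C\delta^c\|u\|_{1,p}.$$
Choose $A$ so that $\max(\delta^{2c},\delta)\le n^{-2s/m}$.

By Mehler's formula, the transition operator from $X$ to $X'$ is $\mathbb E\,e^{\tau L}=(I-L)^{-s}$. So $H$ and $R$ represent the quadratic forms $\|(I-L)^{-s/2}\varphi\|_2^2$ and $\|\varphi\|_2^2$ on $\mathcal S$. For a unit $\varphi\in\mathcal S$ orthogonal to $\mathcal S_n$, it follows that $\langle\varphi,u\rangle^2\le\lambda_{n+1}\|u\|_{\mathbb H^s}^2$. Pythagoras' theorem gives the first assertion.

*Eigenvalue decay.* Let $p_1\in(2,\infty)$, with conjugate exponent $p_1'$. Meyer's inequalities [16] give $\|(I-L)^{-s/2}w\|_{s,p_1}\le C_{p_1}\|w\|_{p_1}$ for polynomials $w$, independently of $d$.

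Let $V$ be a space given by Theorem 1 for the exponent $p_1$, and let $\varphi\in\mathcal S\cap V^\perp$ have unit norm. Then
$$\langle(I-L)^{-s/2}\varphi,w\rangle=\langle\varphi,\Pi_g(I-L)^{-s/2}w\rangle\le C_{p_1}n^{-s/m}\|w\|_{p_1}.$$
By density, $\|(I-L)^{-s/2}\varphi\|_{p_1'}\le C_{p_1}n^{-s/m}$.

Moreover $\|\varphi\|_\infty\le\delta^{-\nu-1/2}$, and $(I-L)^{-s/2}$ is a Markov operator. Interpolating between $L^{p_1'}$ and $L^\infty$,
$$\|(I-L)^{-s/2}\varphi\|_2^2\le\big(C_{p_1}n^{-s/m}\big)^{p_1'}\delta^{-(\nu+1/2)(2-p_1')}.$$
The space $\mathcal S\cap V^\perp$ has codimension at most $n$ in $\mathcal S$, so the right side bounds $\lambda_{n+1}$. Take $p_1$ close enough to $2$.

*Computation.* The basis $\Psi$ is obtained from Gaussian moments of polynomials of bounded degree, with polynomially many operations in $d$. By Hoeffding's inequality, polynomially many samples of $(X,X')$ estimate the probabilities of all cells and pairs of cells within $\delta^{4\nu+2}$, with probability at least $1-1/n$.

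Select the cells by their empirical frequencies. This changes the threshold by at most a factor $2$, which affects only the constants above. The symmetrized empirical matrices $\widehat H$ and $\widehat R$ satisfy
$$|\varphi^T(\widehat H-H)\varphi|+|\varphi^T(\widehat R-R)\varphi|\le C\delta\,\varphi^TR\varphi,\qquad \widehat R\succeq R/2 .$$
Hence the eigenvalues move by at most $C\delta$. A unit vector $\varphi$ that is $R$-orthogonal to the leading empirical eigenspace has an $\widehat R$-projection on it of norm at most $C\delta$. It therefore satisfies $\varphi^TH\varphi\le\lambda_{n+1}+C\delta$, and the error bound follows as before. ∎

### B.3. Proof of Theorem 12

We may assume $K\le N$. Choose $\delta=N^{-A}$ so that the squared error in Lemma 10 is at most $C/N$. For each $g\in\mathcal G$ fix a basis $\Psi$, and let $\operatorname{lab}_g(x)$ be the index of the cell containing $x$.

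*A net of feature maps.* We follow Dudley's packing argument. For fixed $x$, the vector $\Psi(x)$ is a polynomial of bounded degree in $mK+\nu^2$ parameters. These are the coefficients of $g$, and those of $\Psi$ as a polynomial in $g$. The label is determined by the signs of $C\delta^{-2}$ such polynomials. By Warren's bound on sign patterns [17], at most $(CN'\delta^{-2})^{CK}$ labelings occur on any $N'$ points.

Let $\mathcal N\subset\mathcal G$ be a finite family whose labels differ pairwise with probability greater than $1/N$. By a union bound, some set of $N'=\lceil2N\log|\mathcal N|\rceil$ points distinguishes all its members. Hence $\log|\mathcal N|\le CK\log(KN)\le CK\log N$.

Take $\mathcal N$ maximal. For each $g\in\mathcal G$, some $g'\in\mathcal N$ has the same labels outside an event of probability at most $1/N$. Since $|u|\le1$, Lemma 10 and (2) give
$$\mathcal E(g')\le\big\|u-\mathbb E[u\mid\operatorname{lab}_g]\big\|_2^2+4/N\le\mathcal E(g)+C/N.$$

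*A net of regression functions.* Carl's inequality [20] states that a bound $C(n+1)^{-a}$ on all Kolmogorov widths of a linear operator implies a bound of the same order on its dyadic entropy numbers. By Theorem 1, each $\mathcal K_{g'}$ thus has a $Cn^{-s/m}$-net consisting of at most $2^n$ functions of $g'$.

Clip these functions to $[-1,1]$, and let $\mathcal M$ be their union over $g'\in\mathcal N$. By (2),
$$\log|\mathcal M|\le C(n+K\log N),\qquad\min_{w\in\mathcal M}\|u-w\|_2^2\le\inf_{\mathcal G}\mathcal E+Cn^{-2s/m}+C/N.$$
For responses and functions bounded by one, least squares over a finite class satisfies
$$\mathbb E\|u-\hat w\|_2^2\le2\min_{w\in\mathcal M}\|u-w\|_2^2+C\,\frac{1+\log|\mathcal M|}{N}$$
by [21, Theorem 7.1]. Take $n=\lceil N^{m/(2s+m)}\rceil$. ∎
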